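# A Superpolynomial Lower Bound for Unfolding Sums of Small Integers without Auxiliary Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how large the unfolding of an aggregate must be, under the semantics of Son, Pontelli and Elkabani, when the aggregate is replaced in a rule body by an expression without auxiliary atoms. The expression may nest conjunction, disjunction, negation as failure and monotone weight constraints to any depth.

The main result is that the atom $\mathrm{Sum}(\{X \mid p(X)\})\neq N$, over the values $1,\dots,N$, requires size $N^{\Omega(\log\log N)}$. Size $N^{O(\log N)}$ suffices. Among Count, Sum, Min, Max and Avg, with the six comparisons and with integers written in unary, Sum and Avg with $\neq$ are the only cases that lack unfoldings of polynomial size. For the monotone aggregate stating that $N$ is a sum of collected values, with repetitions allowed, the optimal size is $N^{\Theta(\log\log N)}$.

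The lower bounds are unconditional. They follow from a theorem on Boolean functions: monotone formulas for Subset Sum with target $N$ and values $1,\dots,N$ have size $N^{\Omega(\log\log N)}$, even when their gates are arbitrary monotone real functions of two arguments.

## 1 Background and Motivation

One established way of giving meaning to an aggregate is to regard it as an abbreviation. Ferraris and Lifschitz [11] read weight constraints as nested expressions. Pelov, Denecker and Bruynooghe [18] and Son, Pontelli and Elkabani [23] replace an arbitrary aggregate by the disjunction of its *solutions*, i.e., of the partial interpretations that force it to be true. This *unfolding* introduces no new atoms and accounts for recursion through the aggregate.

As noted in [23], the unfolding can be exponentially large. Often the only cause is its disjunctive normal form. A cardinality constraint, for example, can have exponentially many minimal solutions, and yet it has a nested expression of polynomial size [1, 25].

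Two standard aggregates behave differently: Sum and Avg with the comparison $\neq$. When their values are written in binary, recognizing a solution is already intractable [22]. Many programs, however, add up small integers, such as the shares and working hours in the benchmarks of [23]. For such values solutions are easy to recognize, and the computational obstacle disappears.

This paper asks whether every standard aggregate over small integers abbreviates a short expression. We consider expressions that

- can replace the aggregate in the rule bodies of every program, without changing its answer sets;
- mention only the atoms collected by the aggregate;
- nest conjunction, disjunction, negation as failure and monotone weight constraints freely.

The answer is negative. Over the values $1,\dots,N$, the atom $\mathrm{Sum}(\{X\mid p(X)\})\neq N$ requires size $N^{\Omega(\log\log N)}$ (Theorem 2). This completes the classification of the standard aggregates over unary integers into polynomial and superpolynomial cases (Theorem 3). The exponent is optimal, up to a constant factor, for a closely related monotone aggregate (Theorem 4). For Sum with $\neq$ itself we do not determine the exact exponent.

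The reduct of an expression is monotone, so the problem leads to monotone formulas for Subset Sum. The usual reductions to Subset Sum use numbers so large that the resulting bounds are only polynomial in $N$. We therefore construct new instances. Numbers encode vectors over a finite field, and $k$ vectors with sum zero yield a positive instance. A negative instance consists of the vectors on which almost all of many linear forms equal 1. Roughly, knowing a few of the forms does not suffice to exclude any vector, while knowing one more combination of the $k$ vectors at best halves the search for an excluded one. About $\log k$ steps are therefore needed, and each costs a factor $N^{\Omega(1)}$ in size (Theorem 1).

Section 2 defines unfoldings. Section 3 proves the bound for Subset Sum, and Section 4 applies it to aggregates. Earlier work is reviewed in Section 5, limitations are discussed in Section 6, and Section 7 concludes.

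## 2 Aggregates and Their Unfoldings

All programs are finite and ground, and the heads of rules are atoms. Logarithms are in base 2.

### 2.1 Aggregate Solutions

An aggregate atom $\ell$ has a finite set $\mathcal H(\ell)$ of atoms, each of which contributes a value when it is true. The truth of $\ell$ depends only on these atoms. We take atoms built from Min, Max and Avg to be false when no value is collected.

**Definition 1 (Solution, [23]).** A *solution* of $\ell$ is a pair $\langle S_1,S_2\rangle$ of disjoint subsets of $\mathcal H(\ell)$ such that $\ell$ holds in every interpretation that includes $S_1$ and is disjoint from $S_2$.

Thus, for $I\subseteq M\subseteq\mathcal H(\ell)$, the pair $\langle I,\mathcal H(\ell)\setminus M\rangle$ is a solution iff every $J$ with $I\subseteq J\subseteq M$ satisfies $\ell$.

### 2.2 Unfolding into Expressions

*Expressions* are built from atoms, $\top$ and $\bot$ by means of $\mathit{not}$, $\wedge$, $\vee$ and weight constraints
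$$c\le\{E_1=w_1,\dots,E_m=w_m\},$$
where $m\ge1$, the $E_i$ are expressions, $c$ is real, and the $w_i$ are nonnegative reals. Such a constraint holds if the weights of the true $E_i$ add up to at least $c$. Expressions without weight constraints are the *nested expressions* of [17]. The *size* of an expression is its number of occurrences of atoms, $\top$ and $\bot$.

The *reduct* $E^M$ replaces each maximal subexpression $\mathit{not}\,E'$ by its truth value in $M$. A set $M$ is an *answer set* of a program with expressions as bodies if it is the least set closed under the rules once all bodies are reduced with respect to $M$. The semantics of [23] is obtained by replacing each aggregate atom $\ell$ with
$$D_\ell=\bigvee_{\langle S_1,S_2\rangle\text{ a solution of }\ell}\Big(\bigwedge_{a\in S_1}a\ \wedge\bigwedge_{a\in S_2}\mathit{not}\,a\Big).$$

**Definition 2 (Unfolding).** An expression $E$ over $\mathcal H(\ell)$ is an *unfolding* of $\ell$ if, for all $I\subseteq M\subseteq\mathcal H(\ell)$,
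$$I\models E^M\iff\langle I,\mathcal H(\ell)\setminus M\rangle\text{ is a solution of }\ell.$$

The expression $D_\ell$ is an unfolding, because enlarging a solution gives a solution. The next proposition, an instance of the usual test for strong equivalence [24], shows that the definition captures every correct replacement.

**Proposition 1.** An expression $E$ over $\mathcal H(\ell)$ can replace $\ell$ in the rule bodies of every program, without changing the answer sets, iff $E$ is an unfolding of $\ell$.

**Proof.** Whether $M$ is an answer set depends only on the values of the reduced bodies on subsets of $M$. Hence all unfoldings of $\ell$ are interchangeable.

Conversely, let $I\subseteq M\subseteq\mathcal H(\ell)$, and let $z$ be a new atom. Consider the program consisting of the facts $I$, the rules $a\leftarrow z$ for $a\in M$, and the rule $z\leftarrow E$. It has $M\cup\{z\}$ as an answer set iff $I\models E^M$. The same holds with $D_\ell$ in place of $E$. If the two are interchangeable, then $E^M$ and $D_\ell^M$ agree on $I$. □

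**Example 1.** Consider the atom $\mathrm{Sum}(\{X\mid p(X)\})\ne5$ over $p(1),p(2),p(3)$, whose 19 solutions are listed in [23]. It has the unfolding
$$p(1)\vee\mathit{not}\,p(2)\vee\mathit{not}\,p(3).$$
Splitting the atom into $\mathrm{Sum}<5$ and $\mathrm{Sum}>5$ would be incorrect. The pair $\langle\{p(1)\},\emptyset\rangle$ allows the sums $1,3,4,6$, so it is a solution of the original atom but of neither part. □

## 3 A Lower Bound for Subset Sum

### 3.1 Monotone Real Formulas

A *monotone real formula* is a rooted tree. Its leaves are Boolean variables or real constants. Each inner node has one or two children and applies to their values a real function that is nondecreasing in each argument. The *size* is the number of leaves. For a node $g$ and a set $\alpha\subseteq\{1,\dots,N\}$, we write $g(\alpha)$ for the value of $g$ when the variable $x_w$ is 1 for $w\in\alpha$ and 0 otherwise.

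**Definition 3 (Separation).** A subset of $\{1,\dots,N\}$ is *$k$-positive* if it has exactly $k+1$ elements and their sum is $N$. It is *negative* if $N$ is not a sum of its elements, even with repetitions. A formula with root $G$ *separates* these families if $G(\alpha)>G(\beta)$ for every $k$-positive $\alpha$ and every negative $\beta$.

### 3.2 The Hard Instances

Throughout Section 3, $k$ is sufficiently large and $N\ge2^{k^4}$. Choose a prime $q$ with $k<q\le2k$, and let $\mathbb F$ be the field with $q$ elements. Put
$$r=\lfloor\log k\rfloor,\qquad s=kr+1,\qquad b=4k^3 .$$
Let $d$ be the largest integer with $b^{3(d+2)}\le N$, and let $Q=q^d$. For large $k$ we have $d\ge k^3\ge20(ks+1)$ and $b\le q^4$. Consequently
$$2q^{ks}\le Q^{1/20}\qquad\text{and}\qquad N<b^{3(d+3)}\le Q^{13}.\tag{1}$$

Define
$$t=(k+1)b^{d+1}+kq\sum_{l=1}^d b^l+1 .$$
Then $t<(k+2)b^{d+1}\le N^{1/3}$. Write $N=\lambda t+\varepsilon$ with $0\le\varepsilon<t$, so that $\lambda\ge t^2>kt$.

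Identify $\mathbb F$ with $\{0,\dots,q-1\}$. For $a\in\mathbb F^d$ and $c\in\{0,\dots,k\}^d$, let
$$w(a)=\lambda\Big(b^{d+1}+\sum_{l=1}^d a(l)\,b^l\Big),\qquad
w'(c)=\lambda\Big(b^{d+1}+\sum_{l=1}^d q\,c(l)\,b^l+1\Big)+\varepsilon .$$
The terms in parentheses are distinct expansions in base $b$, and each is smaller than $t$. Hence these numbers are distinct and lie in $\{1,\dots,N\}$.

**Lemma 1.** If $a_1+\dots+a_k=0$ in $\mathbb F^d$, then $N=w(a_1)+\dots+w(a_k)+w'(c)$ for some $c$. Conversely, every representation of $N$ as a sum of numbers $w(a)$ and $w'(c)$, with repetitions allowed, has this form, with $a_1+\dots+a_k=0$.

**Proof.** If the vectors add up to zero, then each integer $\sum_i a_i(l)$ is a multiple of $q$ below $kq$. Choose $c(l)$ so that $\sum_i a_i(l)+q\,c(l)=kq$.

For the converse, each summand is at least $\lambda b^{d+1}$, whereas $N<\lambda(t+1)\le\lambda(k+2)b^{d+1}$. So there are at most $k+1$ summands. Suppose that $\nu$ of them have the form $w'(c)$. Then $(\nu-1)\varepsilon$ is a multiple of $\lambda$ whose absolute value is below $kt<\lambda$, so it is zero. The terms in parentheses therefore add up to $t$.

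This addition has no carries in base $b$, since $(k+1)kq<b$. The highest digit shows that there are exactly $k+1$ summands, and the lowest digit shows that $\nu=1$. The other digits show that $q$ divides each $\sum_i a_i(l)$. □

Let $A\in\mathbb F^{d\times k}$ have distinct columns $a_1,\dots,a_k$ with sum zero. Lemma 1 provides a $k$-positive set
$$\alpha(A)=\{w(a_1),\dots,w(a_k),w'(c)\}.$$

Let $\Phi\in\mathbb F^{d\times s}$ have columns $\varphi_1,\dots,\varphi_s$. Call $a\in\mathbb F^d$ *legal for $\Phi$* if $\varphi_j\cdot a\ne1$ for at most $r$ indices $j$. Define
$$\beta(\Phi)=\{w(a)\mid a\text{ is legal for }\Phi\}\cup\{w'(c)\mid c\in\{0,\dots,k\}^d\}.$$

**Lemma 2.** Every set $\beta(\Phi)$ is negative.

**Proof.** Otherwise Lemma 1 gives legal vectors $a_1,\dots,a_k$ with sum zero. Since $s>kr$, some $j$ satisfies $\varphi_j\cdot a_i=1$ for all $i$. Adding these equations gives $k=0$ in $\mathbb F$, which contradicts $q>k$. □

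### 3.3 Spread Sets and Cores

The lower bound will follow a path through the formula while shrinking a set of matrices $A$ and a set of matrices $\Phi$. The next notions record what has been revealed about these matrices.

**Definition 4 (Spread Set).** Let $X\subseteq\mathbb F^{d\times m}$ be nonempty, and let $U$ be a subspace of $\mathbb F^m$.

- $X$ is *fixed on $U$* if, for each $u\in U$, the vector $Au$ is the same for all $A\in X$. In this case its *deficiency* is $\Delta(X,U)=m-\dim U-\log_Q|X|$.
- $X$ is *$\delta$-spread over $U$* if the following holds for all $\rho\ge1$ and all $u_1,\dots,u_\rho$ that are linearly independent modulo $U$: no value of $(Au_1,\dots,Au_\rho)$ is taken on more than a fraction $Q^{-\delta\rho}$ of $X$.

A set fixed on $U$ has at most $Q^{m-\dim U}$ members, so deficiencies are nonnegative. If at least half of a $0.9$-spread set is kept, the result is $0.8$-spread, because $2\le Q^{0.1}$.

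**Lemma 3.** Let $X$ be fixed on $U$. There are a subspace $U'\supseteq U$ and a nonempty set $X'\subseteq X$, fixed on $U'$ and $0.9$-spread over $U'$, such that
$$\Delta(X',U')\le\Delta(X,U)-\tfrac1{10}(\dim U'-\dim U).$$

**Proof.** Suppose that $u_1,\dots,u_\rho$ witness that $X$ is not $0.9$-spread. Keep the matrices that take the offending value, and add these vectors to $U$. The dimension grows by $\rho$, and the deficiency falls by at least $\rho-0.9\rho$. Repeat while possible. The process ends because the dimension is bounded by $m$. □

The next lemma says that inner products between unrevealed parts can be prescribed at will.

**Lemma 4.** Let $X\subseteq\mathbb F^{d\times k}$ be $0.8$-spread over $U$, and let $Y\subseteq\mathbb F^{d\times s}$ be $0.8$-spread over $V$. Let $R\subseteq\{1,\dots,s\}$ be such that the unit vectors $e_j$, $j\notin R$, are linearly independent modulo $V$. Then at least half of the matrices $A\in X$ have the following property.

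For all $u_1,\dots,u_\rho$ that are linearly independent modulo $U$, and all $c_{jl}\in\mathbb F$, the equations
$$\varphi_j\cdot Au_l=c_{jl}\qquad(j\notin R,\ 1\le l\le\rho)$$
hold for at least a fraction $Q^{-1/20}$ of the matrices $\Phi\in Y$.

**Proof.** Let $\zeta$ be a primitive complex $q$-th root of unity. Call $\Gamma\in\mathbb F^{k\times s}$ a *test* if it is nonzero, its columns $\gamma_j$ vanish for $j\in R$, and its column space meets $U$ only in $0$. Put
$$B(A,\Gamma)=\mathbb E_{\Phi\in Y}\ \zeta^{\sum_j\varphi_j\cdot A\gamma_j}.$$

Fix a test of rank $\sigma\ge1$. Write $\Gamma=\sum_{l=1}^\sigma y_lv_l^{\mathsf T}$, where the $y_l$ form a basis of the column space and the $v_l$ form a basis of the row space. The $y_l$ are independent modulo $U$. The $v_l$ vanish on $R$, so they are independent modulo $V$. Moreover,
$$\sum_j\varphi_j\cdot A\gamma_j=\sum_l\Phi v_l\cdot Ay_l .$$

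Let $\pi$ be the distribution of $(\Phi v_1,\dots,\Phi v_\sigma)$ for uniform $\Phi\in Y$, and let $\hat\pi(z)=\sum_x\pi(x)\zeta^{x\cdot z}$. Then $B(A,\Gamma)=\hat\pi(Ay_1,\dots,Ay_\sigma)$. The two spread conditions and Parseval's identity give
$$\mathbb E_{A\in X}|B(A,\Gamma)|^2\le Q^{-0.8\sigma}\sum_z|\hat\pi(z)|^2=Q^{0.2\sigma}\sum_x\pi(x)^2\le Q^{-0.6\sigma}.$$
There are at most $q^{ks}$ tests. By the Cauchy–Schwarz inequality and (1),
$$\mathbb E_{A\in X}\sum_\Gamma|B(A,\Gamma)|\le q^{ks}Q^{-0.3}\le\tfrac14 .$$
Hence at least half of the matrices $A\in X$ satisfy $\sum_\Gamma|B(A,\Gamma)|\le\frac12$.

Fix such an $A$, together with the $u_l$ and $c_{jl}$. For an array $\eta=(\eta_{jl})_{j\notin R,\,l\le\rho}$ over $\mathbb F$, let $\Gamma_\eta$ have the columns $\sum_l\eta_{jl}u_l$ for $j\notin R$ and $0$ for $j\in R$. Distinct nonzero arrays give distinct tests. By Fourier inversion, the fraction of $Y$ that satisfies the equations is
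$$q^{-\rho(s-|R|)}\sum_\eta\zeta^{-\sum\eta_{jl}c_{jl}}B(A,\Gamma_\eta).$$
The term $\eta=0$ contributes 1 to the sum, and the other terms contribute at most $\frac12$ in absolute value. The fraction is therefore at least $\frac12q^{-ks}$, which is at least $Q^{-1/20}$ by (1). □

Finally, we keep track of the revealed combinations that involve few columns. For $K\subseteq\{1,\dots,k\}$, let $U_K$ be the subspace of the vectors in $U$ that vanish outside $K$.

**Definition 5 (Core).** $K$ is a *$\kappa$-core* of $U\subseteq\mathbb F^k$ if every vector in $U\setminus U_K$ has at least $\kappa$ nonzero entries outside $K$.

**Lemma 5.** Let $\kappa>0$, let $K$ be a $\kappa$-core of $U$, and let $U'\supseteq U$ have dimension $\dim U+\rho$. Then $U'$ has a $(\kappa/2^\rho)$-core $K'\supseteq K$ with $U_{K'}=U_K$.

**Proof.** It suffices to treat $\rho=1$ and iterate. If $K$ is a $(\kappa/2)$-core of $U'$, take $K'=K$.

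Otherwise some $z\in U'$ has at least one, but fewer than $\kappa/2$, nonzero entries outside $K$. Then $z\notin U$. Obtain $K'$ by adding the positions of these entries to $K$. Every vector in $U\setminus U_K$ retains more than $\kappa/2$ nonzero entries outside $K'$, so $U_{K'}=U_K$. Every vector in $U'=U+\mathbb Fz$ agrees outside $K'$ with a vector in $U$, so $K'$ is a $(\kappa/2)$-core of $U'$. □

### 3.4 The Lower Bound

**Theorem 1.** There is a constant $k_0$ such that, for all integers $k\ge k_0$ and $N\ge2^{k^4}$, every monotone real formula that separates the $k$-positive subsets of $\{1,\dots,N\}$ from the negative ones has size at least
$$N^{\lfloor\log k\rfloor/2600}.$$

**Proof.** Let $S$ be the size of such a formula. We proceed in rounds. We maintain nonempty sets $X$ of matrices $A$ and $Y$ of matrices $\Phi$, subspaces $U\subseteq\mathbb F^k$ and $V\subseteq\mathbb F^s$, index sets $K$ and $R$, a current node $g$, and a set of *discarded* nodes. Write $\mathbf 1$ for the all-ones vector in $\mathbb F^k$. Between rounds the following conditions hold.

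- **(a)** For all $A\in X$ and $\Phi\in Y$, we have $g(\alpha(A))>g(\beta(\Phi))$, and $h(\alpha(A))\le h(\beta(\Phi))$ for every discarded node $h$.
- **(b)** $X$ is fixed on $U$ and $0.9$-spread over $U$. The same holds for $Y$ and $V$.
- **(c)** $K$ is a $(k/2^{\dim U-1})$-core of $U$.
- **(d)** $|R|\le\dim V$, and the unit vectors $e_j$, $j\notin R$, are linearly independent modulo $V$.
- **(e)** $\varphi_j\cdot Au=\mathbf 1\cdot u$ for all $A\in X$, $\Phi\in Y$, $j\notin R$ and $u\in U_K$.

*Initial state.* Let $g$ be the root, with no node discarded. Let $U=\mathbb F\mathbf 1$, $V=\{0\}$, $K=R=\emptyset$ and $Y=\mathbb F^{d\times s}$. Let $X$ consist of the matrices with distinct columns and $A\mathbf 1=0$.

The set of all matrices with $A\mathbf 1=0$ is $1$-spread over $U$ and has deficiency 0. Two given columns coincide in a fraction $1/Q$ of these matrices. Since $k^2\le Q$, the set $X$ contains at least half of them. Hence $X$ is $0.9$-spread and $\Delta(X,U)\le1/\log Q$. Condition (a) follows from Lemmas 1 and 2, and the remaining conditions are immediate.

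*One round.* Call a leaf in the subtree of $g$ *live* if its path to $g$ contains no discarded node. Suppose that there are $L\ge2$ live leaves. Descend from $g$, always to a child with the most live leaves, and stop at the first node $h$ that has at most $2L/3$ of them. Then $h$ has more than $L/3$ live leaves. Perform the following steps.

1. Let $\mu_X$ be a median of $h(\alpha(A))$ on $X$, and let $\mu_Y$ be a median of $h(\beta(\Phi))$ on $Y$.
   - If $\mu_X>\mu_Y$, keep the matrices $A$ with value at least $\mu_X$ and the matrices $\Phi$ with value at most $\mu_Y$. Make $h$ the current node.
   - Otherwise, keep the matrices $A$ with value at most $\mu_X$ and the matrices $\Phi$ with value at least $\mu_Y$. Discard $h$.

   In both cases (a) holds, and at most $2L/3$ leaves remain live. At least half of each set is kept, so both sets are $0.8$-spread.

2. Keep only the matrices $A$ that have the property in Lemma 4. These form at least half of $X$.

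3. Apply Lemma 3 to $X$. This shrinks $X$ and gives $U'\supseteq U$. Obtain $K'$ from Lemma 5.

4. Extend a basis of $U_K$ to a basis of $U'_{K'}$ by vectors $u_1,\dots,u_\rho$. These vectors are independent modulo $U$, because $U'_{K'}\cap U=U_{K'}=U_K$. The vectors $Au_l$ are now the same for all $A\in X$. Keep the matrices $\Phi$ that satisfy
$$\varphi_j\cdot Au_l=\mathbf 1\cdot u_l\qquad(j\notin R,\ 1\le l\le\rho).$$
By Step 2, at least a fraction $Q^{-1/20}$ of $Y$ is kept. If $U'=U$, then $\rho=0$ and all of $Y$ is kept. By linearity, (e) holds for $U'$ and $K'$, which now replace $U$ and $K$.

5. Apply Lemma 3 to $Y$. This shrinks $Y$ and gives $V'\supseteq V$. Among the vectors $e_j$, $j\notin R$, choose a maximal subset that is independent modulo $V'$, and add the indices of the others to $R$. At most $\dim V'-\dim V$ indices are added. Replace $V$ by $V'$.

Conditions (a)–(e) now hold again. After $T\le\log_{3/2}S$ rounds, exactly one leaf is live.

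*The cost of a round.* Consider the potential
$$\Psi=\Delta(X,U)+\Delta(Y,V)+\tfrac1{20}(\dim U-1+\dim V).$$
Initially $\Psi\le1/\log Q$. Steps 1 and 2 increase $\Psi$ by at most $3/\log Q$. If $U'=U$, then Steps 3 and 4 do not increase it. If $U'\ne U$, then Step 3 lowers it by at least $1/20$, and Step 4 raises it by at most $1/20$. Step 5 does not increase it. At the end, therefore,
$$\frac{\dim U-1+\dim V}{20}\le\frac{3T+1}{\log Q}.\tag{2}$$

*The last leaf.* Fix any $A\in X$ and $\Phi\in Y$. An inner node that is larger on $\alpha(A)$ than on $\beta(\Phi)$ has, by monotonicity, a child with the same property. By (a), such a child is not discarded. Descending from $g$ in this way, we reach the only live leaf.

This leaf is therefore a variable whose number belongs to $\alpha(A)$ for every $A\in X$, and to $\beta(\Phi)$ for no $\Phi\in Y$. All the numbers $w'(c)$ belong to every $\beta(\Phi)$. So the number is $w(a)$, where $a$ is a column of every $A\in X$ and is legal for no $\Phi\in Y$.

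For some $i$, the equation $Ae_i=a$ holds on at least a fraction $1/k>Q^{-0.9}$ of $X$. By (b), $e_i\in U$.

Suppose that $\dim U+\dim V\le r$. Then $k/2^{\dim U-1}\ge2$, so (c) gives $e_i\in U_K$. By (e), $\varphi_j\cdot a=1$ for all $j\notin R$ and all $\Phi\in Y$. By (d), $|R|\le r$. Thus $a$ is legal, a contradiction.

Hence $\dim U-1+\dim V\ge r$. For large $k$, (2) then gives $T\ge r\log Q/100$. Using (1),
$$S\ge(3/2)^T\ge2^{T/2}\ge Q^{r/200}\ge N^{r/2600}.\qquad\square$$

Taking $k=\lfloor(\log N)^{1/4}\rfloor$ yields the following.

**Corollary 1.** A monotone real formula that decides whether a given subset of $\{1,\dots,N\}$ has a subset with sum $N$ has size $N^{\Omega(\log\log N)}$. The same holds if elements may be repeated in the sum.

## 4 The Size of Unfoldings

A reduct $E^M$ can be written as a monotone real formula that is no larger than $E$. Conjunction and disjunction become minimum and maximum. A weight constraint becomes multiplications by nonnegative constants, followed by additions and a step function.

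### 4.1 Sum and Avg with $\ne$

**Theorem 2.** Let $\mathcal H=\{p(1),\dots,p(N)\}$. Every unfolding, in the sense of Definition 2, of either of the atoms
$$\mathrm{Sum}(\{X\mid p(X)\})\ne N,\qquad\mathrm{Avg}(\{X\mid p(X)\})\ne\lfloor N/2\rfloor$$
over $\mathcal H$ has size $N^{\Omega(\log\log N)}$. Both atoms have unfoldings into nested expressions of size $N^{O(\log N)}$.

**Proof.** *Lower bound for Sum.* Let $n=\lfloor\sqrt N/2\rfloor$ and $m=N-n(n-1)/2$. Then $n<m\le N$. The values of
$$M=\{p(1),\dots,p(n),p(m)\}$$
add up to $N+n$. For $\beta\subseteq\{1,\dots,n\}$, put $I_\beta=M\setminus\{p(w)\mid w\in\beta\}$. An interpretation between $I_\beta$ and $M$ falsifies the atom exactly when the values it omits from $M$ add up to $n$. Every unfolding $E$ therefore satisfies
$$I_\beta\not\models E^M\iff\beta\text{ has a subset with sum }n.\tag{3}$$

Write $E^M$ as a monotone real formula. Set $p(m)$ to 1 and the atoms outside $M$ to 0. Now dualize the formula: replace each $p(w)$ by $x_w$, each constant $c$ by $1-c$, and each gate $f(\bar y)$ by $1-f(\mathbf 1-\bar y)$. The result is a monotone real formula of the same size. By (3), it decides Subset Sum with target $n$. Corollary 1 gives size $n^{\Omega(\log\log n)}=N^{\Omega(\log\log N)}$.

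*Lower bound for Avg.* Let $c=\lfloor N/2\rfloor$. Let $M$ have the values $c+1,\dots,c+n$ and $c-n(n-1)/2$, all of which lie in $\{1,\dots,N\}$ for large $N$. Their differences from $c$ add up to $n$. With $I_\beta=M\setminus\{p(c+w)\mid w\in\beta\}$, equivalence (3) holds again, and the same argument applies.

*Upper bound.* Consider a list of at most $N$ atoms with integer weights of absolute value at most $N$. For $|v|\le N^2$, we construct an unfolding $E(v)$ of the condition that the total weight differs from $v$. For other $v$, we put $E(v)=\top$.

For a single atom $a$ of weight $w$, let $E(v)$ be the conjunction that contains $a$ if $v=0$ and $\mathit{not}\,a$ if $v=w$. The empty conjunction is $\top$. A longer list is split into halves, with expressions $E_1$ and $E_2$, and we put
$$E(v)=\bigwedge_{|u|\le N^2}\big(E_1(u)\vee E_2(v-u)\big).\tag{4}$$
This is correct because the halves are disjoint: $v$ is attainable iff, for some $u$, the first half can attain $u$ and the second can attain $v-u$.

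Each of the $\lceil\log N\rceil$ levels multiplies the size by $O(N^2)$. For Sum, give $p(w)$ the weight $w$ and take $E(N)$. For Avg, give it the weight $w-c$ and take $E(0)\wedge\bigvee_w p(w)$. □

### 4.2 The Standard Aggregates

**Theorem 3.** Fix one of the functions Count, Sum, Min, Max, Avg and one of the comparisons $<,\le,=,\ge,>,\ne$. Consider the atoms of this kind that collect $m$ atoms and whose values and bound are integers of absolute value at most $N$. They have unfoldings of size polynomial in $m+N$ iff the kind is neither Sum with $\ne$ nor Avg with $\ne$. In the polynomial cases, nested expressions suffice.

**Proof.** Theorem 2 settles the two exceptions. For the other cases we use the following result [1, 25]: for all $L$ and $j$, the statement that at least $j$ of $L$ inputs are true has a formula over $\wedge,\vee,\top,\bot$ of size $L^{O(1)}$.

Consider an inequality $\sum_i w_ia_i\ge c$ with integer coefficients. Between $I$ and $M$, the least value of its left side is
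$$\sum_{w_i>0,\ a_i\in I}w_i+\sum_{w_i<0,\ a_i\in M}w_i .$$
Form a list with $w_i$ copies of $a_i$ for each $w_i>0$, and $|w_i|$ copies of $\mathit{not}\,a_i$ for each $w_i<0$. The formula stating that at least $c+\sum_{w_i<0}|w_i|$ entries of this list are true is an unfolding of the inequality. Its size is polynomial in $\sum_i|w_i|$.

The solutions of a conjunction are the common solutions of its members, so unfoldings can be conjoined. With any comparison other than $\ne$, each of the five functions gives a conjunction of at most three such inequalities, with coefficients of absolute value at most $2N+1$. For Avg, we subtract the bound from each value and require a nonempty collection. For Min and Max, we require that some atom, or no atom, of a suitable set is true.

Three cases remain. The counts attained between $I$ and $M$ form an interval, so $\mathrm{Count}\ne c$ is unfolded by the disjunction of the unfoldings of $\mathrm{Count}<c$ and $\mathrm{Count}>c$. If $a_i$ has the value $v_i$, then $\mathrm{Min}\ne c$ has the unfolding
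$$\Big(\bigvee_i a_i\Big)\wedge\Big(\bigvee_{v_i<c}a_i\ \vee\bigwedge_{v_i=c}\mathit{not}\,a_i\Big).$$
The case of Max is symmetric. □

### 4.3 A Tight Bound for a Monotone Aggregate

The lower bound does not depend on the treatment of non-monotone aggregates. Let $\mathrm{Pay}_N$ be the aggregate atom over $p(1),\dots,p(N)$ that holds when $N$ is a sum of collected values, with repetitions allowed. It states that the amount $N$ can be paid with the available denominations.

**Theorem 4.** The smallest unfolding of $\mathrm{Pay}_N$ has size $N^{\Theta(\log\log N)}$.

**Proof.** The atom is monotone, so $\langle I,\mathcal H\setminus M\rangle$ is a solution iff $I$ satisfies it. The lower bound follows from Corollary 1, applied to the reduct with respect to $M=\mathcal H$.

For the upper bound we use the pigeonhole argument of Eisenbrand and Shmonin [9]. Choose a representation of $N$ whose set $Z$ of distinct values is as small as possible. All subset sums of $Z$ lie in $\{0,\dots,N\}$. If $2^{|Z|}>N+1$, then two disjoint nonempty subsets of $Z$ have equal sums. We can exchange the first for the second repeatedly, until some value of the first is no longer used. This contradicts the choice of $Z$. Hence $|Z|\le\log(N+1)$.

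For $0\le v\le N$, define
$$G_0(0)=\top,\qquad G_0(v)=\bigvee_{w\text{ divides }v}p(w)\quad(v\ge1),\qquad G_{j+1}(v)=\bigvee_{u=0}^{v}\big(G_j(u)\wedge G_j(v-u)\big).$$
Then $G_j(v)$ states that $v$ is a sum of at most $2^j$ multiples of collected values. For $j=\lceil\log\log(N+1)\rceil$, the expression $G_j(N)$ is therefore an unfolding. Its size is at most $N(2N+2)^j$. □

## 5 Related Work

### 5.1 Translations of Aggregates

The translations of [18, 23] use the expression $D_\ell$, or only its minimal disjuncts. Ferraris and Lifschitz [11] observe that their translation of weight constraints into nested expressions can be exponential, and they show that auxiliary atoms keep it small when the weights are small. These size bounds concern particular translations, whereas Theorem 2 applies to every unfolding.

Alviano, Faber and Gebser [2] obtain a polynomial rewriting of Sum with $\ne$. They work under a different semantics, and they use both auxiliary atoms and disjunctive heads.

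### 5.2 Monotone Complexity

Reducing a question about partial assignments to monotone complexity is a known technique. It has been used for decompositions of global constraints [3] and for hazard-free circuits [13].

Superpolynomial bounds on monotone formulas are known for connectivity [15] and matching [20], and Cavalar et al. [4] prove an exponential bound on monotone circuits for matching. The standard encoding of matching on $v$ vertices into Subset Sum has a target $N$ that is exponential in $v$. The optimal formula bound $2^{\Theta(v)}$ thus yields only a polynomial in $N$. Chen, Oliveira and Servedio [7] prove monotone lower bounds for addition, but for large weights and bounded depth. We know of no earlier superpolynomial bound for monotone formulas of unrestricted depth for Subset Sum in unary.

### 5.3 Simulation Arguments

Theorem 1 belongs to the family of simulation arguments that begins with Raz and McKenzie [19], and several of its ingredients have precedents.

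- Step 1 combines Krajíček's game for real formulas [16] with a halving argument of the kind used by Johannsen [14].
- Definition 4 and Lemma 3 adapt the blockwise density of Göös et al. [12] from blocks to linear combinations.
- Lemma 4 rests on the inner-product estimate of Chor and Goldreich [8]. Removing unsuitable inputs before restoring density follows Chattopadhyay et al. [5].
- Simulation arguments for matrix–vector products appear in [6].
- The sets of legal vectors, which are preimages of Hamming balls, resemble Ruzsa's niveau sets [21].

What is specific to Subset Sum is that all $k$ vectors must share the same $d$ coordinates. Separate coordinates for each vector would multiply $\log N$ by $k$ and erase the bound. The instances of Section 3.2 and the cores of Lemma 5 are designed to permit this sharing.

## 6 Discussions

### 6.1 Limitations of the Lower Bound

Our results concern replacements within rule bodies. They do not cover translations that introduce disjunctive heads or unrestricted auxiliary atoms. They are also asymptotic, and their constants give no information about domains of practical size.

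Auxiliary atoms do help. The expression (4) has only polynomially many distinct subexpressions, so it has polynomial size once they are given names. Theorem 2 still restricts such abbreviations. Suppose that they form $D$ layers, and that each stands for an expression of polynomial size over the original atoms and the lower layers. Expanding them gives size $N^{O(D)}$, and therefore $D=\Omega(\log\log N)$. In particular, no fixed number of layers of weight constraints suffices.

### 6.2 Computational Complexity

Subset Sum in unary lies in $\mathrm{TC}^0$ [10], so it has Boolean formulas of polynomial size when classical negation is allowed. The cost in Theorem 2 thus does not come from the difficulty of recognizing solutions. It comes from the reduct: negation as failure can inspect the candidate answer set, but it cannot test whether an atom of that set has yet to be derived.

## 7 Conclusions and Future Work

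We have shown that Sum and Avg with $\ne$ have no polynomial-size unfolding without auxiliary atoms, even over the integers $1,\dots,N$ and even with nested weight constraints. Over unary integers, they are the only such cases among the five standard functions and six comparisons. For the monotone aggregate $\mathrm{Pay}_N$, the optimal size is $N^{\Theta(\log\log N)}$.

For Sum with $\ne$, a gap remains between $N^{\Omega(\log\log N)}$ and $N^{O(\log N)}$. The formula of Theorem 4 shows that instances which stay negative when values are repeated cannot give a larger lower bound. Any improvement must therefore exploit the fact that each atom contributes its value only once.
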